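# Leaving Without a Word: A Phase Transition in Heteroscedastic Linear Bandits With Reneging

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that wants to keep its users often sees when they leave but not what they experienced. Hsieh, Liu, Bhattacharya and Kumar maximize user lifetime in a $d$-dimensional linear bandit whose outcome variance is $f(\phi_*^\top x)$, where $f$ is affine and $\|\phi_*\|\le L$. They assume that outcomes are observed and that $f\ge0$ on $[-L,L]$. This paper shows that the second assumption decides whether the first can be dropped.

Suppose that only departures are observed. If $f(-L)\ge0$, the minimax regret over $T$ users is $\min\{T,d^{3/2}\sqrt T\}$ up to a factor $O(\log T)$. If $f(-L)<0$, by however little, it is $\min\{T,e^{\Theta(\sqrt d)}\sqrt T\}$ up to the same factor, for every sufficiently small positive floor on the variances of the offered actions. The hard instances are exactly realizable, have identical users, and can be arbitrarily close to homoscedastic.

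## 1 Introduction

Many services lose a customer after one bad experience. A patient abandons a treatment, an investor closes an account, or a cloud tenant moves elsewhere. Hsieh et al. (2019) model this as a linear bandit with reneging. Each action produces a Gaussian outcome whose mean and variance are linear in the context, and the user leaves at the first outcome below a known satisfaction level. They state a regret bound of $O(\sqrt{T\log^3T})$ for their policy HR-UCB. With the dimension written out, it is $O(d^{3/2}\sqrt T\log^{3/2}T)$.

HR-UCB runs one regression on the outcomes and another on the squared residuals, so it needs to see the outcomes. In practice these are often private, whereas a departure is always recorded. We ask whether the guarantee survives when departures are the only feedback.

With constant variance, this is a generalized linear bandit with regret $\tilde O(d\sqrt T)$ (Filippi et al., 2010). Under heteroscedasticity, a departure depends only on the distance from the mean to the satisfaction level, measured in standard deviations. An error in the mean can then hide behind an error in the variance. Squaring removes the square root and makes the problem polynomial, but it forgets which side of the satisfaction level the mean lies on. The cost of recovering this sign turns out to depend on an assumption that looks like a normalization, namely that $f$ is nonnegative on all of $[-L,L]$.

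**Contributions.** Let $\sigma_{\min}^2>0$ be a floor on the variance of the offered actions. Satisfaction levels are bounded throughout, and all rates are capped at $T$.

1. If $f(-L)\ge0$, one bit per user suffices for expected regret $O(d^{3/2}\sqrt T\log T)$. No policy that sees only departures can beat $\Omega(d^{3/2}\sqrt T)$.
2. If $f(-L)<-7\sigma_{\min}^2$, we embed an unstructured bandit with $e^{\Omega(\sqrt d)}$ arms in the model, which forces regret $e^{\Omega(\sqrt d)}\sqrt T$. A stretched-exponential lower bound already holds when $f(-L)<-\sigma_{\min}^2$.
3. The exponent $\sqrt d$ is optimal: regret $e^{O(\sqrt d)}\sqrt T\log T$ is always attainable.

The example $f(z)=z+L$ used by Hsieh et al. lies exactly on the boundary $f(-L)=0$.

## 2 Related Work

**Bandits with departures or unequal variances.** Abandonment has been modeled through thresholds on actions (Schmit & Johari, 2018), latent user types (Ben-Porat et al., 2022) and proportional hazards (Xu et al., 2026). In these models no unknown variance function is confounded with the mean. Work on heteroscedastic bandits (Kirschner & Krause, 2018; He & Gu, 2025) assumes that the outcome is observed. We know of no earlier regret bound for departure feedback when both the mean and the variance are unknown linear functions.

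**Quadratic rewards.** Regret $\tilde O(d^{3/2}\sqrt T)$ is attainable in rank-one bandits, and Jun et al. (2019) conjectured from a signal-to-noise calculation that it is optimal. For phase retrieval on the ball, Lattimore & Hao (2021) showed that this calculation is right for non-adaptive designs but that adaptive policies achieve $\tilde O(d\sqrt T)$. Our polynomial lower bound uses the same calculation and removes the benefit of adaptivity by withholding informative actions. Jin (2026) uses posterior-dependent action sets to prove lower bounds for linear rewards.

**Exponential lower bounds.** Nearly orthogonal vectors are the usual source of such bounds, combined with misspecification (Lattimore et al., 2020) or a link function with a flat part (Dong et al., 2021). Our model is exactly specified, and its link has slope bounded away from zero. The flatness comes from cancellation between the mean and the standard deviation.

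**Tools.** Our policy is Feel-Good Thompson Sampling, and its potential analysis is due to Zhang (2022). The new ingredient is the decoupling inequality that the analysis requires. The trace–rank inequality is classical (Alon, 2009; Russo & Van Roy, 2016). Entrywise square roots with free signs appear in the study of semidefinite rank (Gouveia et al., 2013). Our reweighting step is in the spirit of Lovett (2016) and Barak et al. (2017), who also pay $e^{\tilde O(\sqrt d)}$, and of the concentrated components of Austin (2018).

## 3 Problem Formulation

Fix positive constants $f_0,L,B,\sigma_{\min}$ with $\sigma_{\min}^2<f_0$. After absorbing the slope of $f$ into $\phi_*$ and $L$, we have $f(z)=f_0+z$. Thus $f(-L)\ge0$ means $L\le f_0$. The symbols $c,C,d_0$ denote positive numbers that depend only on these four constants, and $T\ge2$.

The unknown parameters $\theta_*,\phi_*\in\mathbb R^d$ satisfy $\|\theta_*\|\le1$ and $\|\phi_*\|\le L$ in Euclidean norm. Users $t=1,\dots,T$ are served one at a time. User $t$ reveals a finite set $\mathcal X_t$ of contexts in the unit ball and a satisfaction level $\beta_t\in[-B,B]$. Both may depend on the past. We require
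$$f(\phi_*^\top x)\ge\sigma_{\min}^2\qquad\text{for all }x\in\mathcal X_t .$$
Hsieh et al. bound $\beta_t$ only from below; we use the bound on both sides.

In round $i$ the policy selects $x_{t,i}\in\mathcal X_t$, and an outcome is drawn from $\mathcal N(\theta_*^\top x_{t,i},f(\phi_*^\top x_{t,i}))$. The lifetime $s_t$ is the first round whose outcome is below $\beta_t$. **The policy observes only whether the user has left.**

For $\omega=(\theta,\phi)$, define the score and the probability of staying by
$$g_{t,\omega}(x)=\frac{\theta^\top x-\beta_t}{\sqrt{f(\phi^\top x)}},\qquad q_{t,\omega}(x)=\Phi(g_{t,\omega}(x)),$$
where $\Phi$ is the standard normal distribution function. Write $q_{t,*}$ for the true probability, $p_t=1-q_{t,*}$, and $p_t^*=\min_{\mathcal X_t}p_t$. The best expected lifetime of user $t$ is $1/p_t^*$, so we set
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big(\frac1{p_t^*}-s_t\Big).$$
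Let $\mathfrak R(d,T)$ be the infimum over policies of the worst-case regret.

Put $\sigma_0^2=\sigma_{\min}^2/2$, $G=(1+B)/\sigma_0$ and $p_{\min}=\Phi(-G)$. A score with variance at least $\sigma_0^2$ lies in $[-G,G]$. The next lemma reduces the regret to the first round of each user.

**Lemma 1.** *Let $R=\mathbb E\sum_t(p_t(x_{t,1})-p_t^*)$. Every policy has $\mathrm{Regret}_T\ge R$. A policy that uses one action per user has $\mathrm{Regret}_T\le R/p_{\min}^2$.*

*Proof.* See Appendix A.1. ∎

## 4 Algorithms and Results

We first study the matrix problem behind the transition. We then derive the policy and its regret, and finish with the lower bounds.

### 4.1 Square Roots of Linear Variances

Consider finitely many pairs $(\phi_i,x_i)$ with $\|\phi_i\|\le L$, $\|x_i\|\le1$ and
$$v_{ij}:=f(\phi_i^\top x_j)\ge\sigma_0^2\qquad\text{for all }i,j.\tag{1}$$
Let $\Sigma_{ij}=\sqrt{v_{ij}}$. For a probability vector $\nu$ on the indices, write $\|M\|_\nu^2=\sum_{i,j}\nu_i\nu_jM_{ij}^2$.

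Think of $i$ as a hypothesis and of $x_i$ as the action it recommends. A matrix of means has low rank. If it could match $\Sigma$ off the diagonal and have the opposite sign on the diagonal, each hypothesis would be detectable only through its own action. The following theorem limits this. Set $\kappa=\sqrt{2d+2}/\sigma_0^4$.

**Theorem 1.** *Assume (1). Let $A$ have rank at most $d+1$, with $A_{ii}\le-\sigma_0/3$ for all $i$. For every $\nu$:*

*(a) If $f(-L)\ge0$, then $\|A-\Sigma\|_\nu\ge\dfrac{\sigma_0}{3\sqrt{d+2}}$.*

*(b) In all cases, $\|A-\Sigma\|_\nu\ge\dfrac{\sigma_0\,e^{-\kappa L^2}}{2\sqrt{2d+2}}$.*

We need two lemmas. The first says that a low-rank matrix with a large diagonal cannot be small elsewhere, even after truncation.

**Lemma 2.** *Let $M$ have rank at most $r$.*

*(i) $|\sum_i\nu_iM_{ii}|\le\sqrt r\,\|M\|_\nu$.*

*(ii) If $M_{ii}=1$ for all $i$, then $\sum_{i,j}\nu_i\nu_j\min\{1,M_{ij}^2\}\ge1/(4r)$.*

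*Proof.* For (ii) we sample a submatrix and delete its large entries. Details are in Appendix A.2. ∎

The second concentrates the variance parameter in all directions at once, at a cost controlled by $\kappa$.

**Lemma 3.** *There is a probability vector $\mu\le e^{\kappa L^2}\nu$ such that, with $\bar\phi=\sum_i\mu_i\phi_i$,*
$$\sum_i\mu_i\big((\phi_i-\bar\phi)^\top x\big)^4\le16/\kappa^2\qquad\text{whenever }\|x\|\le1.$$

*Proof.* We take the exponential tilt that maximizes a penalized log-moment generating function. See Appendix A.3. ∎

*Proof of Theorem 1.* (a) The binomial series gives
$$\sqrt{1-z}=1-\sum_{\ell\ge1}c_\ell z^\ell\quad(|z|\le1),\qquad c_\ell>0,\quad\sum_\ell c_\ell=1.\tag{2}$$
Since $L\le f_0$, it follows that
$$\Sigma=\sqrt{f_0}\Big(\mathbf 1\mathbf 1^\top-\sum_\ell c_\ell U_\ell V_\ell^\top\Big).$$
Here $U_\ell$ has rows $(-\phi_i/f_0)^{\otimes\ell}$ and $V_\ell$ has rows $x_j^{\otimes\ell}$, all of norm at most one.

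Let $N=\operatorname{diag}(\sqrt{\nu_i})$. Let $\Pi$ be the orthogonal projection onto the span of $N\mathbf 1$ and the columns of $NAN$, so that $\operatorname{rank}\Pi\le d+2$. We have
$$\operatorname{tr}(\Pi N\mathbf 1\mathbf 1^\top N)=1,\qquad|\operatorname{tr}(\Pi NU_\ell V_\ell^\top N)|\le\|NU_\ell\|_F\|NV_\ell\|_F\le1 .$$
Hence $\operatorname{tr}(\Pi N\Sigma N)\ge0$. On the other hand, $\operatorname{tr}(\Pi NAN)=\sum_i\nu_iA_{ii}\le-\sigma_0/3$. By Cauchy–Schwarz,
$$\sigma_0/3\le\operatorname{tr}\big(\Pi N(\Sigma-A)N\big)\le\sqrt{d+2}\,\|\Sigma-A\|_\nu .$$

(b) Take $\mu$ from Lemma 3, and let $\bar v_j=f(\bar\phi^\top x_j)=\sum_i\mu_iv_{ij}\ge\sigma_0^2$. Replace the square root by its tangent at $\bar v_j$:
$$H_{ij}=\frac{v_{ij}+\bar v_j}{2\sqrt{\bar v_j}},\qquad 0\le H_{ij}-\Sigma_{ij}=\frac{(\sqrt{v_{ij}}-\sqrt{\bar v_j})^2}{2\sqrt{\bar v_j}}\le\frac{(v_{ij}-\bar v_j)^2}{8\sigma_0^3}.$$
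Lemma 3 gives
$$\|H-\Sigma\|_\mu\le\frac1{2\kappa\sigma_0^3}=\frac{\sigma_0}{2\sqrt{2d+2}}.$$
The entry $H_{ij}$ is affine in $\phi_i$, so $H-A$ has rank at most $2d+2$. Its diagonal entries are at least $\sigma_0$. Lemma 2(i) therefore gives $\|H-A\|_\mu\ge\sigma_0/\sqrt{2d+2}$. The claim follows from the triangle inequality and $\|\cdot\|_\mu\le e^{\kappa L^2}\|\cdot\|_\nu$. ∎

**Remark 1.** Part (b) explains the exponent. A reweighting of cost $e^{O(\kappa)}$ shrinks the fluctuations of the variance to $\kappa^{-1/2}$, and so shrinks the linearization error to $\kappa^{-1}$. This error only has to fall below $d^{-1/2}$.

### 4.2 A One-Bit Policy

Define
$$\mathcal D=\begin{cases}d^2,&f(-L)\ge0,\\ d^2e^{2\kappa L^2},&f(-L)<0.\end{cases}$$
Theorem 1 lets us bound the error of a hypothesis at its own action by its error at an independently recommended action.

**Lemma 4.** *Assume (1). Let $\|\theta_i\|\le1$, $|\beta|\le B$ and $\gamma_j\in[-G,G]$. Put $g_{ij}=(\theta_i^\top x_j-\beta)/\Sigma_{ij}$ and $E_{ij}=\Phi(g_{ij})-\Phi(\gamma_j)$. For every $\nu$,*
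$$\sum_i\nu_i|E_{ii}|\le\frac1T+C\sqrt{\mathcal D\log T}\;\|E\|_\nu .$$

*Proof.* Squaring the score detects every error except an approximate reversal of sign, and Theorem 1 handles reversals. The full argument is in Appendix A.4. ∎

Let $\Omega$ be a product of $(\sigma_0^2/T)$-nets inside the two parameter balls, with $\log|\Omega|\le Cd\log T$. Let $\lambda=\frac12\sqrt{d/(\mathcal DT)}$.

**Algorithm 1.** Start with $w(\omega)=1$ on $\Omega_0=\Omega$. For each user $t$:

1. Let $\Omega_t$ consist of those $(\theta,\phi)\in\Omega_{t-1}$ with $f(\phi^\top x)\ge\sigma_0^2$ for all $x\in\mathcal X_t$.
2. Draw $\omega$ from the distribution $\nu_t\propto w$ on $\Omega_t$. Let $x_t$ maximize $q_{t,\omega}$ over $\mathcal X_t$, with a fixed rule for ties.
3. Play $x_t$ until the user leaves, and record $y_t=\mathbb 1\{s_t>1\}$.
4. For each $\omega\in\Omega_t$, multiply $w(\omega)$ by $\exp\big(-\tfrac1{16}(q_{t,\omega}(x_t)-y_t)^2+\lambda\max_{\mathcal X_t}q_{t,\omega}\big)$.

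### 4.3 Regret Analysis

**Theorem 2.** *Algorithm 1 has $\mathrm{Regret}_T\le C\sqrt{d\mathcal DT}\log T$. In particular,*
$$\mathfrak R(d,T)\le\begin{cases}Cd^{3/2}\sqrt T\log T,&f(-L)\ge0,\\ e^{C\sqrt d}\sqrt T\log T,&f(-L)<0.\end{cases}$$

*Proof.* We insert Lemma 4 into the potential argument of Zhang (2022). See Appendix A.5. ∎

**Remark 2.** If $|\beta_t|>1$ for every user, all scores for a given user have the same sign. Reversals then cannot occur in the proof of Lemma 4, and one may take $\mathcal D=d^2$ for any $L$. The transition therefore concerns satisfaction levels within the range of possible means, which is the range simulated by Hsieh et al.

### 4.4 Lower Bounds

**Theorem 3.** *Let $d\ge d_0$. The following bounds hold even if all users have the same contexts and $\beta_t=0$.*

*(a) If $f(-L)<-7\sigma_{\min}^2$, then $\mathfrak R(d,T)\ge c\min\{T,e^{c\sqrt d}\sqrt T\}$.*

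*(b) If $f(-L)<-\sigma_{\min}^2$, then $\mathfrak R(d,T)\ge c\min\{T,e^{cd^\alpha}\sqrt T\}$, where $\alpha>0$ does not depend on $d$ or $T$.*

*Proof.* Take exponentially many nearly orthogonal unit vectors $u_i$ in dimension about $\sqrt d$. Under hypothesis $i$, give action $j$ a mean proportional to $2u_i^\top u_j-1$ and a variance proportional to $(2u_i^\top u_j-1)^2$. Both are linear in $(1,u_j,u_j\otimes u_j)$. The score retains only the sign of $2u_i^\top u_j-1$, which is positive exactly when $i=j$. Appendix A.6 gives the complete proof, including the higher-degree construction for (b). ∎

**Theorem 4.** *For every $L>0$ and $d\ge d_0$, $\mathfrak R(d,T)\ge c\min\{T,d^{3/2}\sqrt T\}$.*

*Proof.* We align $\theta_*$ with $\phi_*$ so that their effects cancel to first order. Each user is offered only those actions that are currently uninformative. There are so many of these that one is still good. See Appendix A.7. ∎

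**Corollary 1.** *Fix $f_0$, $L$ and $B$. A bound $\mathfrak R(d,T)\le\mathrm{poly}(d,\log T)\sqrt T$ holds for each floor $\sigma_{\min}^2\in(0,f_0)$ if and only if $f\ge0$ on $[-L,L]$.*

*Proof.* Sufficiency is Theorem 2. If $f(-L)<0$, choose $\sigma_{\min}^2<\min\{f_0,|f(-L)|/7\}$ and apply Theorem 3(a) with $T=\lceil e^{2c\sqrt d}\rceil$. ∎

## 5 A Numerical Example

We evaluate the construction of Theorem 3(a) in closed form. In the notation of Appendix A.6, take $f_0=2$, $L=10$, $\sigma_{\min}=0.6$, $\tau=1$, $\eta=0.2$ and $\varepsilon=0.1$.

| $u_i^\top u_j$ | Mean | Standard deviation | Score | Expected lifetime |
|---|---|---|---|---|
| $1$ (best action) | $0.10$ | $1.0$ | $0.1$ | $2.173$ |
| $0.2$ | $-0.06$ | $0.6$ | $-0.1$ | $1.852$ |
| $0$ | $-0.10$ | $1.0$ | $-0.1$ | $1.852$ |
| $-0.2$ | $-0.14$ | $1.4$ | $-0.1$ | $1.852$ |

The outcomes of a wrong action reveal its correlation with the best action, but its lifetimes do not.

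With observed outcomes this family is easy. The best action has the largest mean, and lifetime gaps are at most a constant times mean gaps. The linear bandit policy of Abbasi-Yadkori et al. (2011), fed one outcome per user, therefore has regret $O(d\sqrt T\log T)$.

All standard deviations in the family lie in $[(1-2\eta)\sqrt\tau,(1+2\eta)\sqrt\tau]$, and $\eta$ may be any small constant. Thus variances that differ by one percent already force regret $e^{\Omega(\sqrt d)}\sqrt T$, while equal variances allow $\tilde O(d\sqrt T)$.

## 6 Concluding Remarks

For bounded satisfaction levels, the rate of Hsieh et al. can be attained without observing any outcome, and it is then optimal up to logarithms. Their positivity condition is exactly what permits this for every variance floor.

Several questions remain. First, for a fixed floor we do not know whether the regret is polynomial in the window $-\sigma_{\min}^2\le f(-L)<0$, nor the exact exponent when $-7\sigma_{\min}^2\le f(-L)<-\sigma_{\min}^2$. Second, Theorem 4, unlike Theorem 3, uses contexts that depend on the past, so it does not settle the polynomial rate for identical users. Finally, Algorithm 1 enumerates a net and is not computationally efficient.

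## A Appendix

### A.1 Proof of Lemma 1

Condition on the history up to and including the arrival of user $t$. The user leaves exactly once, so $1=\mathbb E\sum_{i\le s_t}p_t(x_{t,i})$. Consequently,
$$\frac1{p_t^*}-\mathbb Es_t=\mathbb E\sum_{i\le s_t}\frac{p_t(x_{t,i})-p_t^*}{p_t^*}\ge\mathbb E[p_t(x_{t,1})-p_t^*].$$
If a single action $x$ is used, the loss is $1/p_t^*-1/p_t(x)\le(p_t(x)-p_t^*)/p_{\min}^2$. ∎

### A.2 Proof of Lemma 2

(i) With $N=\operatorname{diag}(\sqrt{\nu_i})$, the matrix $NMN$ has at most $r$ nonzero singular values. Hence $|\operatorname{tr}(NMN)|\le\sqrt r\,\|NMN\|_F$.

(ii) Draw $i_1,\dots,i_{2r}$ independently from $\nu$. The matrix $M'=(M_{i_ai_b})_{a,b}$ has unit diagonal and rank at most $r$. Put $S=\sum_{a\ne b}\min\{1,(M'_{ab})^2\}$.

While some off-diagonal entry exceeds one in absolute value, delete the row and column of one of its two indices. Suppose this stops after $k$ deletions and leaves $M''$. Each deletion removes a term equal to one from $S$, so
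$$S\ge k+\|M''-I\|_F^2 .$$
The kernel of $M''$ has dimension at least $r-k$, and $M''-I$ acts on it as $-I$. Thus $\|M''-I\|_F^2\ge r-k$, and $S\ge r$. Finally, $\mathbb ES\le4r^2\sum_{i,j}\nu_i\nu_j\min\{1,M_{ij}^2\}$. ∎

### A.3 Proof of Lemma 3

Let $\Lambda(u)=\log\sum_i\nu_ie^{u^\top\phi_i}$. Since $\Lambda(u)\le L\|u\|$, the function $\Lambda(u)-\|u\|^2/(2\kappa)$ has a global maximizer $u_*$. Define $\mu_i=\nu_i\exp(u_*^\top\phi_i-\Lambda(u_*))$.

Stationarity gives $u_*=\kappa\bar\phi$, so $\|u_*\|\le\kappa L$. Comparison with $u=0$ gives $\Lambda(u_*)\ge0$. Hence $\mu\le e^{\kappa L^2}\nu$.

By global maximality, every $u$ satisfies
$$\log\sum_i\mu_ie^{u^\top(\phi_i-\bar\phi)}=\Lambda(u_*+u)-\Lambda(u_*)-\frac{u^\top u_*}\kappa\le\frac{\|u\|^2}{2\kappa}.$$
For $\|x\|\le1$ and $i\sim\mu$, the variable $Y=(\phi_i-\bar\phi)^\top x$ therefore has $\mathbb P(|Y|\ge y)\le2e^{-\kappa y^2/2}$. It follows that
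$$\mathbb EY^4\le\int_0^\infty8y^3e^{-\kappa y^2/2}\,dy=16/\kappa^2 .\qquad∎$$

### A.4 Proof of Lemma 4

Write
$$a_{ij}=\theta_i^\top x_j-\beta,\qquad D_{ij}=g_{ij}-\gamma_j,\qquad S_j=g_{jj}+\gamma_j .$$
The matrix $(a_{ij})$ has rank at most $d+1$. All scores lie in $[-G,G]$, so $c|D_{ij}|\le|E_{ij}|\le|D_{ij}|$. It suffices to prove the lemma with $D$ in place of $E$.

Set aside the indices with $|D_{ii}|<1/T$. Group the rest by the value $\delta\in\{2^\ell/T:\ell\ge0\}$ for which $\delta\le|D_{ii}|<2\delta$. Split each group according to whether $|S_i|\ge\delta/2$. This yields at most $C\log T$ classes.

Fix a class of positive mass, and let $\nu'$ be $\nu$ conditioned on it. We claim that
$$\|D\|_{\nu'}^2\ge c\,\delta^2/\mathcal D.\tag{3}$$
In the two cases below, all indices belong to the class.

*Case 1: $|S_i|\ge\delta/2$.* The matrix
$$Q_{ij}=a_{ij}^2-\gamma_j^2v_{ij}=v_{ij}D_{ij}(g_{ij}+\gamma_j)$$
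has rank at most $(d+1)^2+(d+1)$. So does $M_{ij}=Q_{ij}/Q_{jj}$, which has unit diagonal.

If $|D_{ij}|\le\delta$, then $|g_{ij}+\gamma_j|=|S_j+D_{ij}-D_{jj}|\le7|S_j|$. Since $\sigma_0^2\le v_{ij}\le f_0+L$, this gives
$$\min\{1,|M_{ij}|\}\le\frac{7(f_0+L)}{\sigma_0^2}\cdot\frac{|D_{ij}|}\delta .$$
The same inequality is trivial if $|D_{ij}|>\delta$. Lemma 2(ii) now yields $\|D\|_{\nu'}^2\ge c\delta^2/d^2$, which implies (3).

*Case 2: $|S_i|<\delta/2$ (sign reversal).* Here $|S_i|<|D_{ii}|/2$, so
$$|\gamma_i|=\frac{|S_i-D_{ii}|}2\ge\frac\delta4,\qquad\frac{g_{ii}}{\gamma_i}=\frac{S_i+D_{ii}}{S_i-D_{ii}}\le-\frac13 .$$
The matrix $A_{ij}=a_{ij}/\gamma_j$ has rank at most $d+1$, and $A_{ii}=\Sigma_{ii}g_{ii}/\gamma_i\le-\sigma_0/3$. Moreover,
$$|A_{ij}-\Sigma_{ij}|=\Sigma_{ij}\frac{|D_{ij}|}{|\gamma_j|}\le4\sqrt{f_0+L}\,\frac{|D_{ij}|}\delta .$$
Theorem 1 now implies (3).

To finish, sum over the classes $I$, with scales $\delta_I$. By (3),
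$$\|D\|_\nu^2\ge\frac c{\mathcal D}\sum_I\nu(I)^2\delta_I^2 .$$
Cauchy–Schwarz then gives
$$\sum_i\nu_i|D_{ii}|\le\frac1T+2\sum_I\nu(I)\delta_I\le\frac1T+C\sqrt{\mathcal D\log T}\,\|D\|_\nu .\qquad∎$$

### A.5 Proof of Theorem 2

For $\omega\in\Omega_t$, define
$$F_t(\omega)=\max_{\mathcal X_t}q_{t,\omega}-\max_{\mathcal X_t}q_{t,*},$$
$$Z_t(\omega)=-\tfrac1{16}\big[(q_{t,\omega}(x_t)-y_t)^2-(q_{t,*}(x_t)-y_t)^2\big]+\lambda F_t(\omega).$$
Then $\nu_t(\omega)\propto\exp\sum_{t'<t}Z_{t'}(\omega)$ on $\Omega_t$. Let $W_t=\sum_{\omega\in\Omega_t}\exp\sum_{t'\le t}Z_{t'}(\omega)$, with $W_0=|\Omega|$.

*The potential stays large.* Some $\omega^\circ\in\Omega$ has both components within $\sigma_0^2/T$ of the true ones. Its variances on offered contexts are at least $\sigma_{\min}^2-\sigma_0^2=\sigma_0^2$, so it is never removed. The map $(a,v)\mapsto\Phi(a/\sqrt v)$ is Lipschitz on $|a|\le1+B$, $v\ge\sigma_0^2$. Hence $|Z_t(\omega^\circ)|\le C/T$ and $\log W_T\ge-C$.

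*One step of the potential.* Since $\lambda\le1/2$, we have $|Z_t|\le1$. Using $\Omega_t\subseteq\Omega_{t-1}$ and $e^z\le1+z+z^2$ for $|z|\le1$,
$$\log W_t-\log W_{t-1}\le\sum_\omega\nu_t(\omega)\big(Z_t(\omega)+Z_t(\omega)^2\big).$$
Put $\zeta=q_{t,\omega}(x_t)-q_{t,*}(x_t)$. The bracket in $Z_t$ has absolute value at most $2|\zeta|$, and its mean over $y_t$ is $\zeta^2$. So the mean of $Z_t+Z_t^2$ over $y_t$ is at most $-\zeta^2/32+\lambda F_t+2\lambda^2$.

Let $x(\omega)$ be the action recommended by $\omega$, and set
$$E^t_{\omega\omega'}=q_{t,\omega}(x(\omega'))-q_{t,*}(x(\omega')),\qquad\bar F_t=\sum_\omega\nu_t(\omega)F_t(\omega).$$
Averaging over $x_t$ and summing over $t$ gives
$$\mathbb E\sum_t\Big(\tfrac1{32}\|E^t\|_{\nu_t}^2-\lambda\bar F_t\Big)\le Cd\log T+2\lambda^2T.\tag{4}$$

*The regret.* Given the history at the arrival of user $t$, the mean of $p_t(x_t)-p_t^*$ equals $\sum_\omega\nu_t(\omega)E^t_{\omega\omega}-\bar F_t$. Step 1 of the algorithm ensures (1), so Lemma 4 applies with the true scores as the $\gamma_j$. Together with the inequality of arithmetic and geometric means, it bounds this quantity by
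$$\frac1T+C\lambda\mathcal D\log T+\frac{\|E^t\|_{\nu_t}^2}{32\lambda}-\bar F_t .$$
Summing and using (4),
$$R\le1+C\lambda\mathcal DT\log T+\frac{Cd\log T}\lambda+2\lambda T\le C\sqrt{d\mathcal DT}\log T .$$
Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 3

Both lower bounds average over a prior that does not depend on the policy, so we may assume that the policy is deterministic. Let $\mathbb P$ and $\mathbb P'$ be the laws of the history under reneging probabilities $p$ and $p'$, with the same policy and the same rule for choosing contexts. The chain rule and the $\chi^2$ bound on the Bernoulli divergence give
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\mathbb E_{\mathbb P}\sum_t\sum_{i\le s_t}\frac{(p(x_{t,i})-p'(x_{t,i}))^2}{p'(x_{t,i})(1-p'(x_{t,i}))}.\tag{5}$$

For a power series, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

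**Lemma A.1.** *Let $P$ be a real polynomial of degree $k$ with $P(0)=1$ and $P(1)=-1$. Put $\rho=\|P^2\|_1-2$, and suppose that $f(-L)<-\rho\sigma_{\min}^2$. Then, for $d\ge d_0$,*
$$\mathfrak R(d,T)\ge c\min\{T,\exp(cd^{1/(2k)})\sqrt T\},$$
*even for identical users with $\beta_t=0$. The constants may also depend on $P$.*

*Proof.* *Constants.* Choose $\tau\in(\sigma_{\min}^2,f_0)$ with $f_0+\rho\tau<L$. Choose $\eta\in(0,1/2)$ such that $P(z)\ge\sigma_{\min}/\sqrt\tau$ for $|z|\le\eta$. Write
$$P(z)=\sum_{\ell=0}^{2k}P_\ell z^\ell,\qquad\tau P(z)^2-f_0=\sum_{\ell=0}^{2k}b_\ell z^\ell .$$
Then $\sum_\ell|b_\ell|=(f_0-\tau)+\tau(\rho+1)<L$. We can therefore choose positive weights $w_\ell\ge|b_\ell|/L$ that sum to one.

*Packing.* Let $m=\lfloor d^{1/(2k)}\rfloor-1$ and $n=\lfloor e^{\eta^2m/4}\rfloor$, so that $n\ge4$ for $d\ge d_0$. By Hoeffding's inequality, two independent uniform points of $\{\pm m^{-1/2}\}^m$ have absolute inner product above $\eta$ with probability at most $2e^{-\eta^2m/2}$. A union bound gives unit vectors $u_1,\dots,u_n$ with $|u_i^\top u_j|\le\eta$ for $i\ne j$.

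*Instances.* In dimension $\sum_{\ell\le2k}m^\ell\le d$, define
$$x_j=\bigoplus_\ell\sqrt{w_\ell}\,u_j^{\otimes\ell},\qquad\phi_i=\bigoplus_\ell\frac{b_\ell}{\sqrt{w_\ell}}\,u_i^{\otimes\ell},\qquad\theta_i=-\varepsilon\sqrt\tau\bigoplus_\ell\frac{P_\ell}{\sqrt{w_\ell}}\,u_i^{\otimes\ell}.$$
We have $\|x_j\|=1$ and $\|\phi_i\|^2=\sum_\ell b_\ell^2/w_\ell\le L^2$. Also $\|\theta_i\|\le1$ for all $\varepsilon$ up to some constant $\varepsilon_0>0$.

Every user is offered $\{x_1,\dots,x_n\}$ and has level $0$. In instance $i$, the mean and variance of action $j$ are
$$\theta_i^\top x_j=-\varepsilon\sqrt\tau\,P(u_i^\top u_j),\qquad f(\phi_i^\top x_j)=\tau P(u_i^\top u_j)^2\ge\sigma_{\min}^2 .$$
The score is exactly $\varepsilon$ for $j=i$ and exactly $-\varepsilon$ otherwise. With $\Delta=\Phi(\varepsilon)-\frac12$, action $i$ has reneging probability $\frac12-\Delta$, and every other action has $\frac12+\Delta$. Choose $\varepsilon$ so that
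$$\Delta=\min\Big\{\tfrac14,\ \Phi(\varepsilon_0)-\tfrac12,\ \tfrac1{20}\sqrt{n/T}\Big\}.$$

*Testing.* The rest is the standard argument for unstructured bandits. Let $\mathbb P_0$ be the law under which every action has reneging probability $\frac12+\Delta$. Let $N_i$ count the plays of action $i$, and let $Y_i$ be the fraction of users whose first action is $i$.

We have $\sum_i\mathbb E_0N_i\le2T$, and (5) gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le22\Delta^2\,\mathbb E_0N_i$. By the inequalities of Pinsker and Jensen,
$$\frac1n\sum_i\mathbb E_iY_i\le\frac1n+\Delta\sqrt{22T/n}\le\frac12 .$$
By Lemma 1, the regret averaged over the $n$ instances is at least $\Delta T$. ∎

For Theorem 3(a), take $P(z)=1-2z$, which has $k=1$ and $\rho=7$.

For Theorem 3(b), it suffices to find admissible polynomials with $\limsup\rho\le1$. By (2), $\psi(z):=\sqrt{1-z}=\sum_\ell c_\ell(1-z^\ell)$. Define
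$$\psi_k(z)=\frac{\sum_{\ell\le k}c_\ell(1-z^\ell)}{\sum_{\ell\le k}c_\ell},\qquad h_k(z)=\frac{z+\dots+z^k}k,\qquad P^{(k)}=\psi_k-h_k .$$
Then $P^{(k)}(0)=1$, $P^{(k)}(1)=-1$, $\|h_k\|_1=1$ and $\|\psi_k-\psi\|_1\to0$.

Since $\|(1-z^\ell)h_k\|_1\le2\min\{1,\ell/k\}$, dominated convergence gives $\|\psi h_k\|_1\to0$. Therefore
$$\|(P^{(k)})^2\|_1\le\|\psi_k^2\|_1+2\|\psi_kh_k\|_1+1\longrightarrow\|1-z\|_1+1=3 .$$
Fix $k$ large enough that $f(-L)<-\rho\sigma_{\min}^2$. Lemma A.1 then gives the claim with $\alpha=1/(2k)$. ∎

### A.7 Proof of Theorem 4

*Prior.* Draw $U$ uniformly from the cube $\mathcal C=\{\pm d^{-1/2}\}^d$. Let $b=\min\{1,B\}$ and $0<\xi\le\min\{\frac12,\,L/f_0,\,1-\sigma_{\min}^2/f_0\}$. Set
$$\phi_*=f_0\xi U,\qquad\theta_*=\tfrac12b\xi U,\qquad\beta_t=-b .$$
All constraints of Section 3 hold for contexts in $\mathcal C$. With $z=\xi U^\top x$, the score of $x$ is
$$\frac b{\sqrt{f_0}}\cdot\frac{1+z/2}{\sqrt{1+z}}=\frac b{\sqrt{f_0}}\Big(1+\frac{(\sqrt{1+z}-1)^2}{2\sqrt{1+z}}\Big).$$
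Put $p_0=\Phi(-b/\sqrt{f_0})$. There are positive constants $c',C'$, independent of $\xi$ and $d$, such that the reneging probability $p$ satisfies
$$c'\xi^2(U^\top x)^2\le p_0-p(x)\le C'\xi^2(U^\top x)^2 .\tag{6}$$

*Contexts.* Let $\pi_t$ be the posterior of $U$ given the actions and lifetimes of the earlier users. It is computed from the likelihood alone, so this rule does not depend on the policy. Offer
$$\mathcal X_t=\{x\in\mathcal C:\mathbb E_{U\sim\pi_t}(U^\top x)^4\le6/d^2\}.$$
For each $U$, the average of $(U^\top x)^4$ over $x\in\mathcal C$ is at most $3/d^2$. By Markov's inequality, $\mathcal X_t$ contains at least half of $\mathcal C$. It is a function of the history, so it reveals nothing further about $U$.

*Information.* Let $\mathbb P$ be the joint law of $U$ and the history. Let $\mathbb Q$ be the joint law when every reneging probability is replaced by $p_0$ and the rule for $\mathcal X_t$ is unchanged. Under $\mathbb Q$, the history is independent of $U$.

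While a user stays, the only feedback is that the user has stayed. The policy's planned actions $x_{t,1},x_{t,2},\dots$ are therefore determined when user $t$ arrives. Given $U$ and the history at that time, round $i$ is reached with probability at most $(1-p_{\min})^{i-1}$. By (5), (6) and the definition of $\mathcal X_t$,
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le C\xi^4\sum_t\sum_{i\ge1}(1-p_{\min})^{i-1}\,\mathbb E(U^\top x_{t,i})^4\le C\xi^4T/d^2 .$$
Take $\xi^2=c\min\{1,\sqrt{d^3/T}\}$, with $c$ so small that $\xi$ is admissible and this divergence is at most $d/128$.

*A good action remains.* Let $h_t$ be the Hamming distance from $U$ to $\mathcal X_t$. Work under $\mathbb Q$ and condition on the history. By the bounded differences inequality, a deviation of $h_t$ from its mean by $y$ in a given direction has probability at most $e^{-2y^2/d}$.

Since $h_t=0$ with probability at least $\frac12$, its mean is at most $\sqrt{d\log2/2}\le d/8$ for $d\ge d_0$. Hence $\mathbb Q(h_t>d/4)\le e^{-d/32}$. Data processing for this event gives
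$$\mathbb P(h_t>d/4)\le\frac{d/128+\log2}{d/32}\le\frac12 .$$
When $h_t\le d/4$, some offered $x$ has $U^\top x\ge\frac12$. Thus $\mathbb E\max_{x\in\mathcal X_t}(U^\top x)^2\ge\frac18$.

*Conclusion.* The policy's own first action lies in $\mathcal X_t$, so $\mathbb E(U^\top x_{t,1})^2\le\sqrt6/d$. By Lemma 1 and (6), for $d\ge d_0$ the regret averaged over the prior is at least
$$T\xi^2\Big(\frac{c'}8-\frac{\sqrt6\,C'}d\Big)\ge c\min\{T,d^{3/2}\sqrt T\}.\qquad∎$$
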